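# Market Clearing and the Optimal Rate of Inference in Quantitative Trade and Spatial Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Dyadic-robust inference treats the flows among $n$ sampled countries as worth $n$ observations. I show that equilibrium flows can be worth up to $n^2$. Because markets clear, each country's observed total reveals an average over all its partners, sampled or not. I determine the optimal rate that these identities allow, for each smooth estimand and each economy with pair-level noise. It lies between $n^{-1/2}$ and $n^{-1}$, and a ridge correction of the usual estimator attains it without tuning. For moment conditions, a Bayesian bootstrap gives confidence sets of the optimal order that are valid in finite samples. In gravity models with an injective trade-cost kernel, the root-$n$ efficiency bound for the fixed-effects PPML coefficient is zero, however misspecified the regression. That coefficient can also be estimated consistently when countries are selected on unobservables.

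## 1 Introduction

Counterfactual predictions from trade and spatial models rest on parameters estimated from bilateral flows. How precisely can those parameters be known? A sample of $n$ countries contains $n(n-1)$ flows, but flows that share a country are dependent. Methods that allow for this, among them the Bayesian bootstrap of Sanders (2025), regard the countries as drawn from a larger world. Outside degenerate cases, their intervals have length of order $n^{-1/2}$, and $n$ is rarely large.

These methods apply to any exchangeable array, and so ignore the fact that the flows come from an equilibrium. A country's output equals its sales to all partners, including those outside the sample. Such totals are routinely observed. Each reveals an exact average over the whole world, and each sampled country brings a new one. A dyadic bootstrap expresses uncertainty about $n$ country weights, and market clearing places at least $n$ restrictions on those weights.

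The main result determines what these restrictions are worth. Let $\phi$ be the influence of a country on the estimator, and let $K$ be the operator that describes how a country enters the identities of the others. The optimal error is of order $r_n$, where
$$
r_n^2=\inf_a\left\{\frac{\|\phi-Ka\|^2}{n}+\frac{\|a\|^2}{n^2}\right\}+\frac1{n^2}. \tag{1}
$$
One procedure attains $r_n$ without knowing $\phi$ or $K$ (Theorem 1). In any economy with pair-level noise, no honest confidence interval is shorter in order (Theorem 2). The two bounds match economy by economy, rather than only in the worst case. Theorems 3 and 4 give bootstrap intervals of this length, with finite-sample and asymptotically exact coverage respectively.

The gain is largest for gravity. Consider Poisson pseudo-maximum likelihood (PPML; Santos Silva and Tenreyro, 2006) with exporter and importer fixed effects. If the trade-cost kernel is injective, as it is for common forms of distance decay, then $r_n=o(n^{-1/2})$. All of the root-$n$ uncertainty that dyadic-robust methods report can be removed. Moreover, product weights of the form used by Sanders, when chosen to clear markets, recover the world coefficient from a non-random sample (Theorems 5 and 6).

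This paper contributes to two literatures. The first studies inference for exchangeable arrays (Graham, 2020; Davezies et al., 2021; Menzel, 2021; Sanders, 2025; Hounyo et al., 2026). Its benchmark is the sampling error of the full-sample estimator, which I show can be beaten in order on equilibrium data. The second uses known population moments to improve estimates (Deville and Särndal, 1992; Hellerstein and Imbens, 1999). The idea that a growing set of control variates can beat the root-$n$ rate comes from Monte Carlo integration (Oates et al., 2017; Bach, 2017; Portier and Segers, 2019). There the analyst designs the controls and evaluates them exactly. Here the economy supplies them, they are observed with noise, and their arguments are latent. Fally (2015) relates PPML to adding-up constraints within the sample, whereas I use the constraints that link the sample to the rest of the world.

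Section 2 gives the setting and the method. Sections 3 and 4 contain the finite-sample and asymptotic theory. Section 5 allows non-random samples, and Section 6 treats gravity. Section 7 compares methods and Section 8 concludes. Proofs are in the Appendix.

## 2 Setting and Proposed Method

### 2.1 Data Environment

**Assumption 1 (Model).** We observe $X_{k\ell}=h(C_k,C_\ell,D_{k\ell})$ for distinct $k,\ell\le n$. The types $C_k$ are i.i.d. with law $P$ on a standard Borel space. The pair shocks $D_{k\ell}=D_{\ell k}$ are i.i.d. uniform on $[0,1]$ and independent of the types.

I call the unknown pair $(P,h)$ an *economy*. This is the Aldous–Hoover model with aggregate variables held fixed, as in Sanders (2025).

**Assumption 2 (Market clearing).** For a known $\mathbb R^q$-valued function $\rho$ with $|\rho|\le1$, the variables $\rho_{k\ell}=\rho(X_{k\ell})$ satisfy $E[\rho_{12}\mid C_1]=0$.

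**Example (Trade flows).** Let $F_{k\ell}\in[0,1/2]$ be the flow from $k$ to $\ell$. Let $Y_k$ and $Z_k$ be country $k$'s worldwide exports and imports per partner, so that $Y_1=E[F_{12}\mid C_1]$ and $Z_1=E[F_{21}\mid C_1]$. Assumption 2 holds with
$$
\rho_{k\ell}=(F_{k\ell}-Y_k,\;F_{\ell k}-Z_k). \tag{2}
$$

This covers a finite world of $N$ countries with any fixed flow matrix, whatever equilibrium produced it. Take $P$ uniform on the countries, set domestic flows to zero, and divide totals by $N$. Sampling is then with replacement. It can be simulated from a simple random sample by drawing $n$ labels from $\{1,\dots,N\}$ and assigning the distinct labels to sampled countries at random. △

### 2.2 Structural Estimator and Estimand

Let $\theta$ be a scalar estimand. Write $\hat\theta_S$ for the researcher's estimator computed on a set $S$ of units. It must not depend on how the units are labeled.

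**Assumption 3 (Smooth estimator).** There are $M\ge1$, $p\ge2$ and a mean-zero function $\phi$ with $|\phi|\le M$ such that, whenever $|S|=b\ge p$,
$$
\hat\theta_S-\theta=\frac1b\sum_{k\in S}\phi(C_k)+\Delta_S,\qquad E\Delta_S^2\le \frac{M^2}{b^2}.
$$

The lower bound also involves nearby economies. A *tilt* $(g,t)$ gives the types the law $(1+g)P$ and gives $D_{k\ell}$ the conditional density $1+t(C_k,C_\ell,\cdot)$. Here $|g|,|t|\le1/2$ and $Eg=0$. The function $t$ is a *pair score*, meaning that it is symmetric in the two types and $E[t\mid C_1,C_2]=0$. A quantile transformation shows that a tilt satisfies Assumption 1. Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ in the true economy.

**Assumption 4 (Smooth estimand).** There is a bounded pair score $\eta$ such that, when $\|g\|+\|t\|_\infty$ is small, the estimand in the tilted economy is
$$
\theta+\langle\phi,g\rangle+\tfrac12\langle\eta,t\rangle+O\big((\|g\|+\|t\|_\infty)^2\big).
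$$

**Lemma 1.** *Assumptions 3 and 4 hold in the following cases.*

*(a) Means. Here $\theta=E\psi$ for a symmetric function $\psi$ of the data on $p$ units with $|\psi|\le1$, and $\hat\theta_S$ averages $\psi$ over the $p$-subsets of $S$. One may take $M=p^2$.*

*(b) Each coordinate of a Z-estimator. The just-identified moments $\psi(\cdot;\vartheta)$ are as in (a) and have two bounded derivatives in $\vartheta$ on a compact convex set $\Theta$. The population root is unique and interior, with invertible Jacobian $\Gamma$. The estimator minimizes the norm of the sample moments.*

*(c) Each coefficient of fixed-effects PPML, under Assumption 6 below.*

### 2.3 The Rate

For $a\in L^2(P;\mathbb R^q)$ and $f\in L^2(P)$, define the operator $K$ and its adjoint by
$$
(Ka)(c)=E[a(C_1)'\rho_{12}\mid C_2=c],\qquad (K^*f)(c)=E[\rho_{12}f(C_2)\mid C_1=c].
$$
By Assumption 2, $Ka$ has mean zero. The operator is Hilbert–Schmidt. Let $s_j>0$ be its singular values, and let $\phi_j$ be the coordinates of $\phi$ along its left singular functions. Let $\phi^\perp$ be the part of $\phi$ orthogonal to the range of $K$, and put $\sigma_\perp=\|\phi^\perp\|$. Minimizing (1) coordinate by coordinate gives
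$$
r_n^2=\frac{\sigma_\perp^2}{n}+\frac1n\sum_j\frac{\phi_j^2}{1+ns_j^2}+\frac1{n^2}.
$$
There are therefore three regimes.

| Position of $\phi$ | Rate |
|---|---|
| Outside the closure of the range of $K$ | $\sqrt n\,r_n\to\sigma_\perp>0$ |
| In the closure, but not in the range | $\sqrt n\,r_n\to0$ and $nr_n\to\infty$ |
| In the range | $r_n\asymp n^{-1}$ |

**Example (Trade flows).** For the mean flow $\theta=EF_{12}$ we have $\phi=Y+Z-2\theta$, which equals $Ka$ for $a\equiv(1,1)$. The gain can be seen directly. The variable $F^\circ_{k\ell}=F_{k\ell}-Y_k-Z_\ell+\theta$ has mean zero given either type, and the sample averages satisfy
$$
\bar F-\theta=\bar\phi+\bar F^\circ,\qquad (\bar Y+\bar Z-\bar F)-\theta=-\bar F^\circ .
$$
The second estimator has error of order $1/n$. Usually $a$ is an unknown function of a latent type, and $Ka=\phi$ may have no solution. △

### 2.4 Proposed Method

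The method predicts each country's influence from its contributions to other countries' identities. These contributions are known to average zero in the world, so their sample average measures how unrepresentative the sample is. Take $n=3m$ with $m\ge2p$, discarding at most two units. Unless stated otherwise, $\lambda=4$.

**Algorithm 1 (Market-clearing Bayesian bootstrap).**

1. Split the units into blocks $I_1,I_2,I_3$ of size $m$. Draw independent uniform subsets $S_1,\dots,S_m$ of $I_1$, each of size $b-1=\lfloor m/2\rfloor$.
2. For each $\ell\notin I_1$, compute
$$
z_\ell=m^{-1/2}(\rho_{k\ell})_{k\in I_1},\qquad y_\ell=\frac bm\sum_{i=1}^m\hat\theta_{S_i\cup\{\ell\}}.
$$
3. Let $(\hat\beta_0,\hat\beta)$ minimize $\sum_{\ell\in I_2}(y_\ell-\beta_0-\beta'z_\ell)^2+\lambda|\beta|^2$.
4. With bars denoting averages over $I_3$, set $\check\theta=\hat\theta_{I_3}-\hat\beta'\bar z$ and $u_\ell=y_\ell-\hat\beta'z_\ell$.
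5. Draw $V_\ell$ i.i.d. $\mathrm{Exp}(1)$ and report quantiles of
$$
\theta^*=\check\theta+\frac{\sum_{\ell\in I_3}V_\ell(u_\ell-\bar u)}{\sum_{\ell\in I_3}V_\ell}.
$$

Step 2 is a jackknife smoothed over half-samples, in the spirit of Bühlmann and Yu (2002). It requires no formula for $\phi$. Step 5 is Rubin's (1981) bootstrap applied to the residual influences. I write $\tilde\theta$ for the average of $\check\theta$ over the three cyclic rotations of the blocks.

## 3 Theory: Finite-Sample Results

### 3.1 Attaining the Rate

**Theorem 1 (Upper bound).** *There is an absolute constant $c_1$ such that, under Assumptions 1–3 and for every $\lambda\ge4$,*
$$
E(\check\theta-\theta)^2\le c_1M^2\lambda\,r_n^2 .
$$
*The same bound holds for $\tilde\theta$. The correction $\hat\beta'\bar z$ has mean zero, so both estimators are unbiased when $\theta$ is a mean.*

No condition is placed on the type space or on the spectrum of $K$. The penalty $\lambda=4$ works in all three regimes.

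### 3.2 Optimality

Let $\xi_{k\ell}=\rho_{k\ell}-E[\rho_{k\ell}\mid C_k,C_\ell]$, and define the pair score $La=a(C_1)'\xi_{12}+a(C_2)'\xi_{21}$.

**Assumption 5 (Pair-level noise).**

(i) $\Sigma(c)=E[\xi_{12}\xi_{12}'\mid C_1=c]\succeq\underline\sigma^2I$ for some $\underline\sigma>0$.

(ii) If $La=0$, then $a(C_1)'\rho_{12}+a(C_2)'\rho_{21}$ is a function of $C_1$ plus a function of $C_2$.

(iii) No $a$ satisfies both $Ka=\phi$ and $La=\eta$.

Part (iii) excludes estimands that the identities alone determine to first order. It is automatic when $\phi$ is outside the range of $K$.

**Example (Trade flows).** Suppose the covariance matrix of $(F_{12},F_{21})$ given the types is bounded below by a positive multiple of $I$. Then (i) holds. Also, $La=0$ forces $a$ to be a constant multiple of $(1,-1)$. The expression in (ii) is then a multiple of the sum of the two countries' trade deficits. △

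An *alternative* is a tilt that satisfies Assumption 2 and is small enough for Assumption 4. The true economy is one such tilt. A confidence set is *honest* if it covers the estimand with probability at least $1-\alpha$ under every alternative.

**Theorem 2 (Lower bound).** *Fix $\alpha<1/2$ and an economy satisfying Assumptions 1–5. There is $c_0>0$ such that the following hold for every $n\ge2$.*

*(i) Every honest confidence set has expected diameter at least $c_0r_n$ in this economy.*

*(ii) There is an alternative such that every estimator has root mean squared error at least $c_0r_n$ either there or in this economy.*

*(iii) An estimator that is unbiased under every alternative has variance at least $\max\{c_0^2r_n^2,\sigma_\perp^2/n\}$ in this economy.*

The proof explains (1). A change $g$ in the distribution of types carries information $n\|g\|^2$ and disturbs market clearing by $K^*g$. The disturbance can be undone by changing the pair shocks. There are about $n^2$ of these, so doing so carries information of order $n^2\|K^*g\|^2$. Formula (1) is the dual of maximizing $\langle\phi,g\rangle$ under these two costs, as in Donoho's (1994) theory for linear functionals. The main work is to make the alternative clear every market exactly while keeping its densities positive.

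### 3.3 Honest Intervals

Let $\theta=E\psi$ be a mean as in Lemma 1(a). Following Gaffke (2005), add one fictitious extreme unit to the bootstrap. With $\Lambda=2p+2|\hat\beta|$ and one more exponential draw $V_0$, put
$$
\theta^{*\pm}=\check\theta+\frac{\sum_{\ell\in I_3}V_\ell(u_\ell-\bar u)\pm V_0\Lambda}{V_0+\sum_{\ell\in I_3}V_\ell}.
$$
Writing $q_\alpha$ for a bootstrap quantile, define
$$
\mathcal I(\psi)=\Big[q_{\alpha/2}(\theta^{*-})-\frac{3p^2}{m\sqrt\delta},\;\;q_{1-\alpha/2}(\theta^{*+})+\frac{3p^2}{m\sqrt\delta}\Big].
$$

**Theorem 3 (Finite-sample coverage at the optimal length).** *In every economy satisfying Assumptions 1 and 2, and for every $m\ge2p$, the interval $\mathcal I(\psi)$ covers $\theta$ with probability at least $1-\alpha-\delta$. Its expected length is at most $c_2r_n$, where $c_2$ depends only on $(p,\alpha,\delta)$.*

For a vector $\theta$ defined by $J$ moment conditions, build each interval at levels $\alpha/J$ and $\delta/J$, using the same blocks and subsets throughout. Let
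$$
\hat\Theta=\{\vartheta:0\in\mathcal I(\psi_j(\cdot;\vartheta))\text{ for all }j\}.
$$
As in Sanders (2025), a counterfactual $\gamma=G(\{X_{k\ell}\},\theta)$ depends on both the parameter and the realized data.

**Corollary 1 (Parameters and counterfactuals).** *Under Assumptions 1 and 2, with probability at least $1-\alpha-\delta$ we have $\theta\in\hat\Theta$, and hence $\gamma\in G(\{X_{k\ell}\},\hat\Theta)$ for every map $G$. Under the conditions of Lemma 1(b), the diameter of $\hat\Theta$ is $O_P(\bar r_n)$, where $\bar r_n$ is the largest rate (1) among the coordinates of $\theta$.*

## 4 Theory: Asymptotic Results

When the rate is slower than $1/n$, the fictitious unit and the padding can be dropped in large samples.

**Theorem 4 (Exact coverage and efficiency).** *Let Assumptions 1–3 hold.*

*(i) Suppose Assumption 5(i) holds, the type space is compact metric, $E[\rho_{12}\mid C_1,C_2]$ is continuous, and $\phi$ is outside the range of $K$. Then the equal-tailed interval from Algorithm 1 has coverage tending to $1-\alpha$ and length $O_P(r_n)$.*

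*(ii) If $\lambda\to\infty$ and $\lambda/n\to0$, then*
$$
\sqrt n(\tilde\theta-\theta)-n^{-1/2}\sum_k\phi^\perp(C_k)\to0\quad\text{in }L^2 .
$$

Part (i) requires no knowledge of the rate. Part (ii) attains the constant $\sigma_\perp^2$ in Theorem 2(iii), so market clearing lowers the root-$n$ variance from $\|\phi\|^2$ to exactly $\sigma_\perp^2$.

## 5 Extension: Non-Random Samples

Countries often enter a dataset because they are large or rich. Suppose the world $(P,h)$ satisfies Assumption 2, but the sampled types are i.i.d. from an unknown law $P^s$. Assume that $w=dP/dP^s$ lies in $[1/\bar w,\bar w]$ for a known $\bar w$. Norms, expectations and $K$ continue to refer to the world.

Choose weights $\hat w\in[1/(2\bar w),2\bar w]^n$ with mean one to minimize
$$
\frac1n\sum_k\Big|\frac1n\sum_{\ell\ne k}\hat w_\ell\,\rho_{k\ell}\Big|^2 . \tag{3}
$$
This is a convex quadratic program. It resembles kernel mean matching (Huang et al., 2007), with the kernel supplied by the economy.

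**Theorem 5 (Selection on unobserved types).** *For every $f\in L^2(P)$,*
$$
\frac1n\sum_\ell\hat w_\ell f(C_\ell)-Ef=O_P\Big(\inf_a\big\{\|f-Ef-Ka\|+n^{-1/2}\|a\|\big\}\Big).
$$

Thus the functions whose root-$n$ sampling error can be removed also have their selection bias removed. The role of injectivity below parallels that of completeness in D'Haultfœuille (2010).

## 6 Application: Gravity with Fixed Effects

Take the identities (2) and bounded regressors $R_{k\ell}$.

**Assumption 6 (PPML).** No nonzero linear combination of $R_{12}$ is a function of $C_1$ plus a function of $C_2$. There are a vector $\theta$ and bounded functions $\chi_1,\chi_2$ such that
$$
\mu_{12}=\exp\{R_{12}'\theta+\chi_1(C_1)+\chi_2(C_2)\},\qquad\varepsilon_{12}=F_{12}-\mu_{12}
$$
satisfy $E[\varepsilon_{12}R_{12}]=0$ and $E[\varepsilon_{12}\mid C_1]=E[\varepsilon_{12}\mid C_2]=0$.

These are the population first-order conditions, so the regression may be misspecified. The estimator is PPML with exporter and importer fixed effects. It is truncated to a bounded box with $\theta$ in its interior, and set to zero if it is not uniquely defined.

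Let $\tilde R$ be the residual from the $\mu$-weighted projection of $R$ on additive functions of the two types, and let $H=E[\mu\tilde R\tilde R']$. The proof of Lemma 1 gives
$$
\phi(c)=H^{-1}\big(E[\varepsilon_{12}\tilde R_{12}\mid C_1=c]+E[\varepsilon_{12}\tilde R_{12}\mid C_2=c]\big).
$$
This vanishes when the conditional mean is correctly specified. Otherwise it is the source of the root-$n$ error.

**Assumption 7 (Gravity).** Flows satisfy $F_{k\ell}=A(C_k)B(C_\ell)T_{k\ell}$, with $A$ and $B$ bounded above and away from zero. Each type has a position $x_k=x(C_k)$, and $(T_{k\ell},R_{k\ell})$ is a function of $(x_k,x_\ell,D_{k\ell})$. The integral operator with kernel $\kappa(x_1,x_2)=E[T_{12}\mid x_1,x_2]$ and its adjoint are injective on square-integrable functions of position.

The factors $A$ and $B$ absorb sizes, productivities, wages and price indices, which need not be functions of position. Neither they nor the positions have to be observed. Injectivity holds for any distribution of positions in Euclidean space when $\kappa$ is $e^{-|x_1-x_2|}$ or a negative power of $1+|x_1-x_2|$. The first kernel has a positive Fourier transform, and the others are mixtures of its rescalings.

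**Theorem 6 (Gravity).** *Under Assumptions 1, 6 and 7, with the identities (2), the following hold for each PPML coefficient.*

*(i) We have $\phi=Af_1(x)+Bf_2(x)$ for bounded $f_1,f_2$, and $\sigma_\perp=0$. Hence $E(\check\theta-\theta)^2=o(1/n)$.*

*(ii) Suppose positions lie on a torus and have a density bounded above and away from zero. Suppose $\kappa$ is a convolution kernel with $|\hat\kappa(j)|\gtrsim(1+|j|)^{-\nu}$, and $f_1,f_2$ lie in the Sobolev space of order $s\in(0,\nu]$. Then $r_n\lesssim n^{-(1+s/\nu)/2}$.*

*(iii) Suppose the sample is selected as in Section 5. Run PPML with weights $\hat w_k\hat w_\ell$, restricting the fitted log means to a bounded interval that contains the range of $\log\mu$. This estimator is consistent for the world coefficient $\theta$.*

A country's influence on PPML is proportional to its size, and so is its contribution to other countries' totals. The identities therefore see countries with the same weights as the estimator does. This match can fail for OLS on log flows, where a small country can have a large influence and barely affect any total.

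## 7 Comparison with Alternative Methods

Sanders's bootstrap, the pigeonhole bootstrap and analytic dyadic standard errors all describe the sampling error of the uncorrected estimator. When $\phi\ne0$, this error has size $\|\phi\|/\sqrt n$. If also $\sigma_\perp=0$, the ratio of $r_n$ to that size tends to zero. Procedures that are robust to degeneracy (Menzel, 2021; Hounyo et al., 2026) can converge faster when $\phi$ is small. The improvement here occurs with $\phi$ fixed and nonzero.

The results have limits. Totals must include partners outside the sample, since totals computed within the sample add no information. The data are assumed bounded. The draws in Algorithm 1 have a frequentist justification and are not claimed to form an exact posterior. Finally, the constants are sharp only in the root-$n$ regime. The padding in Theorem 3 is large when there are a few dozen countries, and I do not evaluate the gains on data.

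## 8 Conclusion

The root-$n$ rate for dyadic data reflects uncertainty about the composition of the world, and market clearing is informative about that composition. Formula (1) gives the order of the uncertainty that remains. For fixed-effects gravity regressions with an injective trade-cost kernel, no root-$n$ uncertainty remains, and the world parameter can be recovered without random sampling.

## Appendix: Proofs

The notation $\lesssim$ hides constants that do not depend on the sample size.

### A.1 Proof of Theorem 1

Let $\mathcal F$ be generated by the subsets $S_i$ and by the types and shocks within $I_1$. Let $\mathcal G$ also contain the types and shocks within $I_1\cup I_2$. Given $\mathcal F$, the triples $(C_\ell,z_\ell,y_\ell)$ for $\ell\notin I_1$ are i.i.d. Those in $I_3$ have the same joint law given $\mathcal G$. Also $|z_\ell|\le1$, and Assumption 2 gives $E[z_\ell\mid\mathcal F]=0$. Hence the correction has mean zero.

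**Step 1: The half-sample jackknife recovers $\phi$.** I show that, for some $\mathcal F$-measurable $y_0$,
$$
y_\ell=y_0+\phi(C_\ell)+d_\ell,\qquad E[d_\ell\mid\mathcal F]=0,\qquad Ed_\ell^2\le3M^2/m. \tag{4}
$$

Let $E_U$ denote conditioning on the types and shocks within a set $U$ of units, so that $E_UE_{U'}=E_{U\cap U'}$. For $|S|=b$, write
$$
\Delta_S=\sum_{U\subseteq S}\Delta^U,\qquad\Delta^U=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}E_{U'}\Delta_S .
$$
We have $E_{U'}\Delta^U=0$ unless $U\subseteq U'$, so the components are orthogonal. By symmetry, $\Delta^U$ is the same for every $S\supseteq U$ of size $b$. Its second moment $\sigma_j^2$ depends only on $j=|U|$, and $\sum_j\binom bj\sigma_j^2\le M^2/b^2$.

The first two claims in (4) hold with
$$
d_\ell=\frac bm\sum_i\sum_{U\subseteq S_i}\Delta^{U\cup\{\ell\}}.
$$
In $Ed_\ell^2$, the terms with equal indices $i$ contribute at most $M^2/m$. A given set of $j-1$ units lies in an independent half-sample with probability at most $2^{1-j}$. The other terms therefore contribute at most
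$$
b^2\sum_{j\ge1}2^{1-j}\binom{b-1}{j-1}\sigma_j^2=b\sum_{j\ge1}j2^{1-j}\binom bj\sigma_j^2\le\frac{M^2}b\le\frac{2M^2}m .
$$

**Step 2: The ridge regression.** This step uses a leave-one-out argument of the kind in Zhang (2003). Put
$$
\mathcal J=\inf_{\beta_0,\beta}\big\{E[(y_\ell-\beta_0-\beta'z_\ell)^2\mid\mathcal F]+\lambda|\beta|^2/m\big\}.
$$
Add one unit $\ell\in I_3$ to the ridge sample. By the Sherman–Morrison formula, its original prediction error equals its residual in the enlarged fit times
$$
1+\frac1m+(z_\ell-\bar z_{I_2})'(\hat S+\lambda I)^{-1}(z_\ell-\bar z_{I_2})\le1+\frac1m+\frac4\lambda,
$$
where $\hat S$ is the centered Gram matrix on $I_2$. The $m+1$ residuals in the enlarged fit are exchangeable given $\mathcal F$. Their sum of squares is at most the objective at any fixed $(\beta_0,\beta)$. The same comparison bounds the penalty in the original fit. Thus
$$
E(u_\ell-\hat\beta_0)^2\le\Big(1+\frac1m+\frac4\lambda\Big)^2E\mathcal J,\qquad E|\hat\beta|^2\le\frac m\lambda E\mathcal J. \tag{5}
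$$

**Step 3: A good coefficient vector exists.** Given $a$, take $\beta_0=y_0$ and $\beta=m^{-1/2}(a(C_k))_{k\in I_1}$. Then $E|\beta|^2=\|a\|^2$. Given $C_\ell$, the variable $\beta'z_\ell$ is an average of $m$ i.i.d. terms with mean $Ka(C_\ell)$. Its mean squared error is at most $\|a\|^2/m$. With (4),
$$
E\mathcal J\le\inf_a\Big\{\Big(\|\phi-Ka\|+\frac{\|a\|+2M}{\sqrt m}\Big)^2+\frac{\lambda\|a\|^2}m\Big\}\lesssim M^2\lambda\,nr_n^2, \tag{6}
$$
with an absolute constant.

**Step 4: The error.** For $\ell\in I_3$, let $e_\ell=\phi(C_\ell)-\hat\beta'z_\ell$ and $\varsigma^2=E[e_\ell^2\mid\mathcal G]$. Given $\mathcal G$, the $e_\ell$ are i.i.d. and centered, and
$$
\check\theta-\theta=\bar e+\Delta_{I_3},\qquad u_\ell-y_0=e_\ell+d_\ell. \tag{7}
$$
Since $y_0=E[u_\ell\mid\mathcal G]$, we have $E(u_\ell-y_0)^2\le E(u_\ell-\hat\beta_0)^2$. Therefore
$$
(E\varsigma^2)^{1/2}\le\Big(1+\frac1m+\frac4\lambda\Big)(E\mathcal J)^{1/2}+\frac{2M}{\sqrt m}. \tag{8}
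$$
The bound follows from $E\bar e^2=E\varsigma^2/m$, (6) and Assumption 3. It passes to $\tilde\theta$ by convexity. ∎

### A.2 Proof of Theorem 2

Constants here may depend on the economy. For a pair score $t$ we have $L^*t=2E[\xi_{12}t\mid C_1]$, so
$$
L^*La=2\Sigma a+2E[\xi_{12}\xi_{21}'a(C_2)\mid C_1]. \tag{9}
$$
The first operator on the right is invertible. The second is compact and maps $L^2$ boundedly into $L^\infty$, as do $K$ and $K^*$. Hence $L^*L$ and $K^*K+L^*L$ are Fredholm. It follows that each of the maps $a\mapsto La$ and $a\mapsto(Ka,La)$ has closed range and is bounded below on the orthogonal complement of its kernel.

**Step 1: The least favorable direction.** Define
$$
v=\min_a\Big\{\frac{\|\phi-Ka\|^2}n+\frac{\|\eta-La\|^2}{2n(n-1)}\Big\},
$$
and let $a$ be the minimizer of least norm. Assumption 5(iii) and the closed range give $n^2v\gtrsim1$. Hence
$$
\|a\|\lesssim\|Ka\|+\|La\|\lesssim n\sqrt v .
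$$
Inserting this $a$ in (1) gives $r_n^2\lesssim v$. Clearly $v\ge\sigma_\perp^2/n$.

Put
$$
g=\frac{\phi-Ka}{n\sqrt v},\qquad t=\frac{\eta-La}{n(n-1)\sqrt v}.
$$
Then $Eg=0$ and $t$ is a pair score. The first-order condition and the definition of $v$ give
$$
K^*g+\tfrac12L^*t=0,\qquad n\|g\|^2+\binom n2\|t\|^2=1,\qquad\langle\phi,g\rangle+\tfrac12\langle\eta,t\rangle=\sqrt v. \tag{10}
$$

Since $\|Ka\|_\infty\le\|a\|$, we have $\|g\|_\infty\lesssim1$. The first-order condition also reads $L^*La=L^*\eta+2(n-1)K^*(\phi-Ka)$. By (9),
$$
\|a\|_\infty\lesssim1+\|a\|+n\|\phi-Ka\|\lesssim n^{3/2}\sqrt v .
$$
Thus $\|t\|_\infty\lesssim n^{-1/2}$.

**Step 2: Clearing every market exactly.** Let $\epsilon>0$ be small, independently of $n$, and write $g_k=g(C_k)$. Consider the tilt $(\epsilon g,\tau)$ with $\tau=\epsilon t+L\tilde a$, where $\tilde a$ is to be chosen. By (10), the tilted conditional mean of $\rho_{12}$ given $C_1$ is
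$$
\epsilon^2\omega(C_1)+E[\xi_{12}(1+\epsilon g_2)L\tilde a\mid C_1],\qquad\omega=E[\xi_{12}g_2t\mid C_1]. \tag{11}
$$
Here $\|\omega\|_\infty\le2\|g\|\|t\|_\infty\lesssim1/n$. By symmetry, (11) vanishes if and only if, for all $f\in L^2(P;\mathbb R^q)$,
$$
\tfrac12E[(1+\epsilon g_1)(1+\epsilon g_2)\,Lf\,L\tilde a]=-\epsilon^2E[(1+\epsilon g_1)f(C_1)'\omega(C_1)]. \tag{12}
$$

I first check that the right side is zero when $Lf=0$. By (11), it is minus the mean of $f(C_1)'\rho_{12}$ under the tilt $(\epsilon g,\epsilon t)$. An additive function with mean zero equals the sum of its two projections. Assumption 5(ii) therefore gives
$$
f(C_1)'\rho_{12}+f(C_2)'\rho_{21}=Kf(C_1)+Kf(C_2).
$$
By exchangeability and (10), the mean in question is $\epsilon\langle Kf,g\rangle=-\tfrac\epsilon2\langle Lf,t\rangle=0$.

The bilinear form on the left of (12) is coercive on $(\ker L)^\perp$, uniformly in $n$ and small $\epsilon$. The Riesz representation theorem gives a solution with $\|\tilde a\|\lesssim\epsilon^2/n$.

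In (11), the matrix multiplying $\tilde a(C_1)$ is at least $\Sigma(C_1)/2$, and the term involving $\tilde a(C_2)$ is $O(\|\tilde a\|)$. Thus $\|\tilde a\|_\infty\lesssim\epsilon^2/n$. Consequently
$$
\|\tau\|_\infty\lesssim\epsilon n^{-1/2},\qquad\|\tau\|\lesssim\epsilon/n,
$$
and $(\epsilon g,\tau)$ is an alternative.

**Step 3: Separation and indistinguishability.** By Assumption 4 and (10), the estimand moves by
$$
\epsilon\sqrt v+O(\epsilon^2/n)=\epsilon\sqrt v\,(1+O(\epsilon)).
$$
Use the chain rule, and bound each Kullback–Leibler divergence by the chi-square divergence. The divergence of the alternative from the truth, for all latent variables and hence for the data, is at most
$$
n\epsilon^2\|g\|^2+\tfrac94\binom n2\|\tau\|^2\lesssim\epsilon^2 .
$$
By Pinsker's inequality, the total variation distance is $O(\epsilon)$.

An honest set therefore contains both values of the estimand with probability at least $1-2\alpha-O(\epsilon)$ in the true economy. Fixing a small $\epsilon$ proves (i). Likewise, in one of the two economies any estimator errs by at least half the separation with probability at least $1/2-O(\epsilon)$. This proves (ii).

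For (iii), fix $n$ and let $\epsilon\to0$. The likelihood ratio of the latent variables is, uniformly,
$$
1+\epsilon\Big(\sum_kg_k+\sum_{k<\ell}t_{k\ell}\Big)+O(\epsilon^2).
$$
The score has variance one by (10). The Cauchy–Schwarz inequality then shows that an unbiased estimator has variance at least $v$. ∎

### A.3 Proof of Theorem 3

I use the following result, conjectured by Gaffke (2005) and proved by Vlassis and Thomas (2026). This form is Theorem 4.1 of Ming et al. (2026).

> Let $u_1,\dots,u_m$ be i.i.d. in $[u_-,u_+]$, and let $(W_0,\dots,W_m)$ be uniform on the simplex. With probability at least $1-\alpha$, their common mean lies between $q_{\alpha/2}(W_0u_-+\sum W_\ell u_\ell)$ and $q_{1-\alpha/2}(W_0u_++\sum W_\ell u_\ell)$, where the quantiles are over $W$.

**Coverage.** A fraction $p/b$ of the terms in $\hat\theta_{S_i\cup\{\ell\}}$ involve $\ell$. So $y_\ell$ lies in an $\mathcal F$-measurable interval of length $2p$. Hence, for $\ell\in I_3$, the $u_\ell$ lie in a $\mathcal G$-measurable interval of length $\Lambda$. That interval is contained in $[\bar u-\Lambda,\bar u+\Lambda]$.

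Apply the quoted result given $\mathcal G$. With probability at least $1-\alpha$, the number $\check\theta+y_0-\bar u$ lies between the two quantiles in the definition of $\mathcal I(\psi)$. By (7), this number equals $\theta+\Delta_{I_3}-\bar d$. By (4) and Assumption 3,
$$
E(\Delta_{I_3}-\bar d)^2\le(3M/m)^2,\qquad M=p^2 .
$$
Chebyshev's inequality shows that the padding fails with probability at most $\delta$.

**Length.** Let $E^*$ denote expectation over the bootstrap weights. The second moments of the Dirichlet distribution give
$$
E^*(\theta^{*\pm}-\check\theta)^2\le\frac{2\sum_\ell(u_\ell-\bar u)^2+4\Lambda^2}{m^2}. \tag{13}
$$
By (5) and (6), the right side has expectation $O(r_n^2)$, with a constant depending only on $p$. By Chebyshev's inequality, each quantile is within $\sqrt{2/\alpha}$ times the square root of (13) of $\check\theta$. ∎

### A.4 Proof of Corollary 1

Coverage follows from a union bound. For the diameter, define
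$$
\mathcal N(\psi)=|\check\theta(\psi)-E\psi|+\frac1m\Big(\sum_\ell(u_\ell-\bar u)^2\Big)^{1/2}+\frac{|\hat\beta|}m .
$$
Algorithm 1 is linear in $\psi$, so $\mathcal N$ is a seminorm. Comparing the ridge objective with its value at $\beta=0$ gives $|\hat\beta|\le p\sqrt m\|\psi\|_\infty$. Hence $\mathcal N(\psi)\lesssim\|\psi\|_\infty$ in every sample. Also $\mathcal N(\psi)\to0$ in probability for each bounded $\psi$.

The first derivatives of the moments form a totally bounded set in the supremum norm. So $\mathcal N$ tends to zero uniformly over them, in probability. By (13), uniformly over $\vartheta\in\hat\Theta$,
$$
|\vartheta-\theta|\lesssim|E\psi(\cdot;\vartheta)|\lesssim\max_j\mathcal N(\psi_j(\cdot;\theta))+\frac1m+o_P(1)|\vartheta-\theta| .
$$
The square root of the infimum in (1) is a seminorm in $\phi$. The influence functions of the moments are linear combinations of those of the coordinates of $\theta$. The maximum above is therefore $O_P(\bar r_n)$. ∎

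### A.5 Proof of Theorem 4

**Part (i).** Write $\bar\rho(C_1,C_2)=E[\rho_{12}\mid C_1,C_2]$ and $e_\ell=f(C_\ell)-\zeta_\ell$, where
$$
f=\phi-m^{-1/2}\sum_{k\in I_1}\hat\beta_k'\bar\rho(C_k,\cdot),\qquad\zeta_\ell=m^{-1/2}\sum_{k\in I_1}\hat\beta_k'\xi_{k\ell}.
$$
Given $\mathcal G$ and $C_\ell$, the $\xi_{k\ell}$ are independent, centered and bounded. Therefore
$$
\varsigma^2\ge\|f\|^2+\underline\sigma^2|\hat\beta|^2/m,\qquad E[\zeta_\ell^4\mid\mathcal G]\lesssim|\hat\beta|^4/m^2\lesssim\varsigma^4. \tag{14}
$$

I first show that $\sqrt m\,\varsigma\to\infty$ in probability. Let $a_n$ minimize $\|\phi-Ka\|^2+\|a\|^2/n$, with minimum $j_n$, and put $f_n=\phi-Ka_n$. Then $K^*f_n=a_n/n$ and $\langle\phi,f_n\rangle=j_n$. Using (14) and $\|a_n\|^2\le nj_n$,
$$
j_n=\langle f,f_n\rangle+\frac1{n\sqrt m}\sum_k\hat\beta_k'a_n(C_k)\le\varsigma\sqrt{j_n}\,O_P(1).
$$
Since $\phi$ is outside the range of $K$, we have $nj_n\to\infty$. The claim follows.

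Next fix $\epsilon>0$. Partition the type space into finitely many cells on which $\bar\rho(c,\cdot)$ varies by at most $\epsilon$, for every $c$. Let $\pi$ be the smallest positive cell probability. On each cell $f$ varies by at most $2M+\epsilon|\hat\beta|$, so
$$
\|f\|_\infty\le\pi^{-1/2}\|f\|+2M+\epsilon|\hat\beta| .
$$
As $\epsilon$ is arbitrary, (14) and the claim give $\|f\|_\infty=o_P(\sqrt m\,\varsigma)$. Thus $E[e_\ell^4\mid\mathcal G]=o_P(m\varsigma^4)$.

Lyapunov's theorem and Markov's inequality, applied given $\mathcal G$, now yield
$$
\frac{\sqrt m\,\bar e}\varsigma\Rightarrow N(0,1),\qquad\frac{\sum_\ell e_\ell^2}{m\varsigma^2}\to_P1,\qquad\frac{\max_\ell|e_\ell|}{\sqrt m\,\varsigma}\to_P0 .
$$
Since $\Delta_{I_3}=o_P(\varsigma/\sqrt m)$, the first limit also holds for $\check\theta-\theta$. Since $\sum_\ell d_\ell^2=O_P(1)$, the other two hold with $u_\ell-\bar u$ in place of $e_\ell$.

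Apply Lindeberg's theorem to $\sum_\ell(V_\ell-1)(u_\ell-\bar u)$. The conditional law of $\sqrt m(\theta^*-\check\theta)/\varsigma$ tends to $N(0,1)$ in probability, which gives the coverage. The length is $O_P(\varsigma/\sqrt m)=O_P(r_n)$.

**Part (ii).** By the first inequality in (6) and by (8),
$$
\limsup E\varsigma^2\le\inf_a\|\phi-Ka\|^2=\sigma_\perp^2 .
$$
Since $K^*\phi^\perp=0$, we have $E[e_\ell\phi^\perp(C_\ell)\mid\mathcal G]=\sigma_\perp^2$. Hence
$$
E(e_\ell-\phi^\perp(C_\ell))^2=E\varsigma^2-\sigma_\perp^2\to0 .
$$
These differences are i.i.d. and centered given $\mathcal G$. Apply (7) to each rotation and average. ∎

### A.6 Proof of Theorem 5

The weights $w(C_\ell)$, divided by their mean, are feasible with probability tending to one. Under the sampling law, $w(C_\ell)\rho_{k\ell}$ has mean zero given $C_k$. So the minimum of (3) is $O_P(1/n)$.

For any $a$, put
$$
\hat K_\ell=\frac1n\sum_{k\ne\ell}w(C_k)a(C_k)'\rho_{k\ell}.
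$$
Conditioning on $C_\ell$ shows that $\hat K_\ell-Ka(C_\ell)$ has mean square $O(\|a\|^2/n)$. Exchanging the two sums and applying the Cauchy–Schwarz inequality with (3) gives
$$
\frac1n\sum_\ell\hat w_\ell\hat K_\ell=O_P(\|a\|/\sqrt n).
$$
The weights are bounded and average one. So replacing $\hat K_\ell$ by $f(C_\ell)-Ef$ changes this sum by $O_P(\|f-Ef-Ka\|+\|a\|/\sqrt n)$. These bounds hold along any deterministic sequence of functions $a$. ∎

### A.7 Proof of Lemma 1

**Part (a).** Take $\phi=p(E[\psi\mid C_1]-\theta)$. The kernel $\psi-\theta-p^{-1}\sum_k\phi(C_k)$ has second moment at most one, and mean zero given any single type. Its values on two subsets are therefore uncorrelated unless the subsets share at least two units. Thus
$$
E\Delta_S^2\le\binom p2^2\Big/\binom b2\le\frac{p^4}{b^2}.
$$

For Assumption 4, expand the tilted density $\prod_k(1+g_k)\prod_{k<\ell}(1+t_{k\ell})$ on $p$ units. The linear terms give the stated derivative, with
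$$
\eta=p(p-1)\big(E[\psi\mid C_1,C_2,D_{12}]-E[\psi\mid C_1,C_2]\big).
$$
Every higher term contains at least two of the factors $g_k,t_{k\ell}$, and is bounded by the Cauchy–Schwarz inequality.

The same argument applies to bounded functions of the latent variables. I also use that their sample averages have fourth central moments $O(b^{-2})$. This holds because each is an average of means of $\lfloor b/p\rfloor$ independent terms (Hoeffding, 1963).

In (b) and (c), let $Q$ denote either the sample average on $b$ units or the expectation under a tilt. It suffices to treat large $b$, since the estimators are bounded.

**Part (b).** Put
$$
\Xi=|Q\psi(\cdot;\theta)|+|Q\,\partial_\vartheta\psi(\cdot;\theta)-\Gamma| .
$$
Suppose $\Xi$ and $\sup_\vartheta|(Q-E)\psi(\cdot;\vartheta)|$ are below a small constant. The inverse function theorem and a Taylor expansion then give a unique root, equal to $\theta-\Gamma^{-1}Q\psi(\cdot;\theta)+O(\Xi^2)$.

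In a sample, $E\Xi^4=O(b^{-2})$, and a finite net of $\Theta$ shows that the condition fails with probability $O(b^{-2})$. Under a tilt, both quantities are $O(\|g\|+\|t\|_\infty)$. Now apply (a) to the linear term.

**Part (c).** The normal equations show that $\tilde R$ is bounded, and Assumption 6 gives $H\succ0$.

For a function $f$ of a pair, its *margins* are $Q[f\mid\text{exporter}]$, $Q[f\mid\text{importer}]$ and $Q[f\tilde R]$. Write $[f]_2$ for the sum of their $L^2(Q)$ norms, and $[f]_\infty$ for the sum of their supremum norms. Let $\Xi$ be the sum of:

- $[\varepsilon]_2$;
- the $L^2(Q)$ norms of the first two margins of $\mu\tilde R$;
- $|Q[\mu\tilde R\tilde R']-H|$.

A change in the fitted log mean has the form $\delta=\tilde R'v+\delta_1(\text{exporter})+\delta_2(\text{importer})$, where $v$ is the change in $\theta$. Normalize $\delta_1$ and $\delta_2$ to have equal means. Direct expansion gives
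$$
Q(\delta_1+\delta_2)^2\ge\tfrac12(Q\delta_1^2+Q\delta_2^2).
$$
The cross term between $\tilde R'v$ and $\delta_1+\delta_2$ is controlled by $\Xi$. So, for small $\Xi$,
$$
Q[\mu\delta^2]\gtrsim\|\delta\|_*^2,\qquad\text{where }\|\delta\|_*^2=|v|^2+Q\delta_1^2+Q\delta_2^2. \tag{15}
$$

Let $\Pi f$ be the change $\delta$ for which $\mu\delta$ has the same margins as $f$. By (15), it exists and $\|\Pi f\|_*\lesssim[f]_2$. Solving each exporter's or importer's margin equation for its own effect then gives $\|\Pi f\|_\infty\lesssim[f]_\infty$.

The PPML first-order conditions are
$$
\delta=\Pi\big(\varepsilon-\mu(e^\delta-1-\delta)\big).
$$
If $[\varepsilon]_\infty$ is small, the right side is a contraction of a small ball in the supremum norm. By strict concavity, its fixed point is the PPML solution. It satisfies $\|\delta\|_*\lesssim\Xi+\|\delta\|_\infty\|\delta\|_*$, so $\|\delta\|_*\lesssim\Xi$. The third margin equation now gives
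$$
Q[\varepsilon\tilde R]=Q[\mu\tilde R\delta]+O(\Xi^2)=Hv+O(\Xi^2).
$$

In a sample, the first two margins are averages of bounded centered terms that are independent given the unit's type. Hence $E\Xi^4=O(b^{-2})$. With Hoeffding's inequality and a union bound, $\Xi+[\varepsilon]_\infty$ is small with probability $1-O(b^{-2})$. Under a tilt, $\Xi+[\varepsilon]_\infty\lesssim\|g\|+\|t\|_\infty$. Apply (a) to the symmetrization of $H^{-1}\varepsilon\tilde R$. ∎

### A.8 Proof of Theorem 6

**Part (i).** The condition $E[\varepsilon_{12}\mid C_1]=0$ reads
$$
A(C_1)\,E[B(C_2)T_{12}\mid C_1]=e^{\chi_1(C_1)}E[e^{R_{12}'\theta+\chi_2(C_2)}\mid C_1].
$$
Both expectations depend on $C_1$ only through $x_1$. So $e^{\chi_1}/A$ is a function of position, and likewise $e^{\chi_2}/B$.

In the exporter's normal equation for $\tilde R$, the factor $A(C_1)$ cancels. In the importer's, $B(C_2)$ cancels. Hence $\tilde R_{12}$ is a function of $(x_1,x_2,D_{12})$. It follows that each of
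$$
\varepsilon,\qquad\varepsilon\tilde R,\qquad\mu\tilde R,\qquad\mu\tilde R\tilde R' \tag{16}
$$
is $A(C_1)B(C_2)$ times a bounded function of $(x_1,x_2,D_{12})$. This gives the form of $\phi$.

For $a=(f(x)/A,\,0)$,
$$
Ka(c)=B(c)\,E[f(x_1)\kappa(x_1,x(c))]-\text{constant}. \tag{17}
$$
An operator whose adjoint is injective has dense range. So the functions (17) approximate $Bf_2(x)$ minus its mean. Taking $a=(0,\,f(x)/B)$ approximates $Af_1(x)$ minus its mean in the same way. Thus $\sigma_\perp=0$, and Theorem 1 applies.

**Part (ii).** Truncate the Fourier series of $f_1$ and $f_2$ at frequency $j_0=n^{1/(2\nu)}$. The error is $O(j_0^{-s})$. Deconvolve the truncations and divide by the density of positions. By (17) and its counterpart for imports, this gives $a$ with
$$
\|\phi-Ka\|\lesssim j_0^{-s},\qquad\|a\|\lesssim j_0^{\nu-s}.
$$
Substitution in (1) gives $r_n^2\lesssim n^{-1-s/\nu}$.

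**Part (iii).** Let $Q$ be the average with weights $\hat w_k\hat w_\ell$, and define $\Xi$ as in A.7. I show that $\Xi\to_P0$. Let $\Psi$ be a coordinate of one of the functions in (16). Split it into its conditional mean given the types and its noise.

Set the diagonal of the noise matrix to zero. The sum of the fourth powers of its singular values has expectation $O(n^3)$, because products around cycles of four distinct units have mean zero. So its operator norm is $o_P(n)$. The weights are bounded, so the weighted row and column means of the noise tend to zero in $L^2(Q)$.

The conditional mean can be approximated in $L^2$ by finite sums of bounded products $A(C_1)f(x_1)\cdot B(C_2)\tilde f(x_2)$. By the argument in (i) and Theorem 5, the weighted average of each factor converges to its world mean. Since the weights and $1/w$ are bounded, the approximation error contributes arbitrarily little.

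Thus the weighted row and column means of $\Psi$ converge in $L^2(Q)$ to their world counterparts, and its overall weighted mean converges to $E\Psi$. Hence $\Xi\to_P0$.

Inequality (15) still holds, with $\delta_1$ and $\delta_2$ normalized by their unweighted means, because the weights are bounded above and below. The true log mean is feasible, and the maximizing change $\delta$ is bounded. Comparing the objective at the two points gives
$$
\|\delta\|_*^2\lesssim Q[\mu(e^\delta-1-\delta)]\le Q[\varepsilon\delta]\le\Xi\,\|\delta\|_* .
$$
Therefore $|v|\lesssim\Xi\to_P0$. ∎
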